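# Axiomatizing Causal Reasoning over Arbitrary Signatures

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern axiomatized counterfactual reasoning in three classes of structural-equations models: recursive models, models with unique solutions, and arbitrary models. His theorems assume finitely many variables, each with finitely many values. Both assumptions are removed here. For all three classes, sound and complete axiomatizations are given for every signature, of any cardinality, in a language where an intervention may set infinitely many variables. The axioms have to change: the extension to infinite ranges suggested in Halpern's paper is incomplete.

For models with unique solutions and finite interventions, I determine exactly when completeness extends to infinite sets of premises. It already fails for countably many binary variables. On the other hand, if each variable has even one unmentioned value, then the three properties of Galles and Pearl are complete as inference rules, entailment between conjunctions of counterfactuals is decidable in polynomial time, and satisfiability in the full language is NP-complete.

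## 1. Introduction

Structural equations are a standard way of giving meaning to counterfactual statements (Pearl, 2009). Galles and Pearl (1997, 1998) isolated three properties of these statements: composition, effectiveness, and reversibility. Building on them, Halpern (2000) gave complete axiomatizations for recursive models, for models with unique solutions, and for arbitrary models. His theorems rest on two assumptions:

- there are finitely many variables, and
- each variable has finitely many values.

Many models with feedback violate them. Prices and quantities are real numbers, and a process indexed by time has infinitely many variables (Bongers, Forré, Peters, & Mooij, 2021; Halpern & Peters, 2022). The assumptions are also essential to Halpern's proofs, which read the equations off a maximal consistent set of formulas. If $X$ has infinite range, such a set may deny $X=x$ for every $x$. If there are infinitely many variables, no formula lists the values in a solution, as his reversibility axiom for arbitrary models requires.

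Parts of the infinite case have been studied. Halpern (2000, Theorem 4.2) shows that, in the first two classes, variables not occurring in a formula can be discarded. He also remarks, without proof, that infinite ranges can be handled by omitting the definiteness axiom for them. Example 3.1 below shows that this remark is incorrect. Ibeling and Icard (2019) axiomatize finite interventions in models with countably many variables and no feedback. Halpern and Peters (2022) allow infinitely many variables and values, in a countable language. Their theorems, however, concern *generalized* models, whose outcomes are stipulated and need not solve any equations. To my knowledge, no complete axiomatization was known for structural equations with feedback and infinite ranges.

I prove the following.

1. Each of Halpern's three classes has a sound and complete axiomatization over **every** signature, with arbitrary interventions and with modus ponens as the only rule (Theorems 3.2 and 3.8). For the first two classes, the result extends to equations between nested counterfactual terms (Theorem 3.6).
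2. For unique solutions and finite interventions, completeness extends to infinite sets of premises exactly when the variables whose values may *all* be mentioned are finite in number and have finite ranges (Theorem 3.4).
3. If every variable has an unmentioned value, the Galles–Pearl properties are complete without disjunction or negation (Theorem 3.5). In this case Halpern's conjecture that satisfiability with unique solutions is NP-complete is true (Theorem 4.2).

The main tool is Lemma 3.3, which turns a partial description of the solutions into equations with unique solutions, using just one extra value per variable.

Section 2 defines the models and languages. Section 3 presents the axioms and completeness theorems, Section 4 derives algorithms from them, and Section 5 concludes. The longer proofs are in Appendix A.

## 2. Syntax and Semantics

The definitions are those of Halpern (2000), with the finiteness requirements dropped. I work in ZFC.

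### 2.1 Causal Models

A *signature* $\mathcal S=(\mathcal U,\mathcal V,\mathcal R)$ consists of a set $\mathcal U$ of exogenous variables, a nonempty set $\mathcal V$ of endogenous variables, and a range $\mathcal R(X)$ with at least two elements for each variable $X$. These sets may have any cardinality. I write $0$ and $1$ for two fixed distinct elements of each range. A *context* $u$ gives a value to each exogenous variable. From now on, "variable" means endogenous variable.

An *assignment*, or *intervention*, is a function $\alpha$ with $\operatorname{dom}\alpha\subseteq\mathcal V$ and $\alpha(X)\in\mathcal R(X)$. It is regarded as a set of pairs $(X,x)$. Variables outside its domain are *free* in $\alpha$, and a *state* is an assignment with no free variables. I write $\alpha|_A$ for the restriction of $\alpha$ to a set $A$ of variables, and $\alpha-A$ or $\alpha-X$ for the result of deleting variables from its domain. The notation $\alpha;X\gets x$ stands for $\alpha\cup\{(X,x)\}$ and is used only when $X$ is free in $\alpha$.

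A *system* of equations gives, for each variable $X$, a function $F_X$ from states to $\mathcal R(X)$ such that $F_X(v)$ depends only on $v-X$. A state $v$ *obeys* $X$ if $F_X(v)=v(X)$. It *solves* $\alpha$ if $\alpha\subseteq v$ and $v$ obeys every variable free in $\alpha$. A system has *unique solutions* if every assignment has exactly one solution.

A *causal model* consists of one system for each context. The three classes are as follows.

1. $\mathcal T_{\rm rec}(\mathcal S)$ contains the models for which there is a well-ordering of $\mathcal V$ such that, in every context, each $F_X$ depends only on the variables before $X$.
2. $\mathcal T_{\rm uniq}(\mathcal S)$ contains the models all of whose systems have unique solutions.
3. $\mathcal T(\mathcal S)$ contains all models.

Transfinite recursion shows that $\mathcal T_{\rm rec}\subseteq\mathcal T_{\rm uniq}$. A linear order would not suffice for this, as the equations $X_n=X_{n+1}$, $n\in\mathbb N$, show.

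### 2.2 Syntax

An *event* is a finite Boolean combination of *primitive events* $X=x$. The language $\mathcal L^+(\mathcal S)$ consists of the finite Boolean combinations of formulas $[\alpha]_u\psi$, where $\alpha$ is any assignment, $u$ is a context, and $\psi$ is an event. As usual, $\langle\alpha\rangle_u\psi$ abbreviates $\neg[\alpha]_u\neg\psi$. Halpern also permits several contexts inside one box, and uses his axiom D11 only to separate them. I take formulas in separated form from the start.

An *atom* is a formula $[\alpha]_u(X=x)$, also written $X_\alpha(u)=x$. The language $\mathcal L_{\rm uniq}$ consists of the Boolean combinations of atoms, and $\mathcal L_{\rm GP}$ of the conjunctions of atoms. A formula is *finitary* if all its interventions are finite. I omit $u$ when a single context is involved.

A *vocabulary* $N$ specifies a set $N(X)\subseteq\mathcal R(X)$, possibly empty, of *named* values for each variable. All other values are *spare*. An *$N$-assignment* uses only named values, and $\alpha^N$ denotes the part of $\alpha$ whose values are named. A formula is *over $N$* if every value that it mentions, in an event or an intervention, is named. The least vocabulary for $\varphi$ is denoted $N_\varphi$.

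A variable $X$ is *exhausted* if $N(X)=\mathcal R(X)$. The vocabulary is

- *open* if no variable is exhausted;
- *almost open* if only finitely many variables are exhausted and each of them has finite range.

One further language is useful. A *term of sort $X$* is either a value in $\mathcal R(X)$ or an expression $X_{Y_1\gets t_1;\ldots;Y_k\gets t_k}(u)$. Here the $Y_i$ are distinct, their order is immaterial, and $t_i$ is a term of sort $Y_i$. The language $\mathcal L^=$ consists of the Boolean combinations of equations between terms of the same sort.

### 2.3 Semantics

A model satisfies $[\alpha]_u\psi$ if $\psi$ holds at every solution of $\alpha$ in the system for $u$. The connectives have their usual meaning. In a model in $\mathcal T_{\rm uniq}$, terms are evaluated from the inside out, which gives the semantics of $\mathcal L^=$. Boxes commute with the connectives in such a model, so each formula of $\mathcal L^+$ is equivalent there to a formula of $\mathcal L_{\rm uniq}$ with the same vocabulary.

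I write $\Gamma\models\varphi$ if every model in $\mathcal T_{\rm uniq}(\mathcal S)$ that satisfies $\Gamma$ satisfies $\varphi$.

**Lemma 2.1:** *In any system:*

*(a) if $v$ solves $\alpha$ and $\alpha\subseteq\beta\subseteq v$, then $v$ solves $\beta$;*

*(b) if $v$ solves $\alpha$ and $\beta$, then $v$ solves $\alpha\cap\beta$.*

**Proof:** In (a), a variable free in $\beta$ is free in $\alpha$. In (b), both assignments are contained in $v$, so a variable free in $\alpha\cap\beta$ is free in one of them. ∎

## 3. Complete Axiomatizations

Proofs are finite sequences of formulas, and unless stated otherwise the only rule is modus ponens. An axiom system is *sound and complete* for a class of models if it proves exactly the formulas valid in that class.

To express recursiveness, call a formula
$$\neg\big(Z_{\alpha;Y\gets y}(u)=z\ \Leftrightarrow\ Z_\alpha(u)=z\big),$$
where $Y$ and $Z$ are distinct and free in $\alpha$, a *link from $Y$ to $Z$*. The numbering of the following axioms is Halpern's, and a star marks a change.

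- **C0.** Every propositional tautology.
- **C1.** $X_\alpha=x\Rightarrow X_\alpha\ne x'$, if $x\ne x'$. (equality)
- **C2.** $\bigvee_{x\in\mathcal R(X)}X_\alpha=x$, if $\mathcal R(X)$ is finite. (definiteness)
- **C3\*.** $W_\alpha=w\Rightarrow(Y_\alpha=y\Leftrightarrow Y_{\alpha;W\gets w}=y)$. (composition)
- **C4.** $X_\alpha=x$, if $(X,x)\in\alpha$. (effectiveness)
- **C5.** $(Y_{\alpha;W\gets w}=y\wedge W_{\alpha;Y\gets y}=w)\Rightarrow Y_\alpha=y$, if $W\ne Y$. (reversibility)
- **C6\*.** $\neg(\lambda_0\wedge\dots\wedge\lambda_k)$, if each $\lambda_j$ is a link from $X_j$ to $X_{j+1}$ and $X_{k+1}=X_0$. (recursiveness)

The links in C6\* may involve different interventions and contexts. The need for the side condition in C5 was noted by Halpern (2013).

Halpern's C3 has only the left-to-right half of the equivalence in C3\*. Both halves are contained in Galles and Pearl's original, equational form of composition (see also Barbero & Sandu, 2017). They correspond to cautious monotonicity and cut in nonmonotonic logic (Kraus, Lehmann, & Magidor, 1990).

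Halpern's C6 recognizes an influence of $Y$ on $Z$ only through a pair of atoms $Z_{\alpha;Y\gets y}=z'$ and $Z_\alpha=z$ with $z\ne z'$. A link names just one of the two values, as does the acyclicity axiom of Halpern and Peters (2022). Both changes matter.

**Example 3.1:** Take one context and two variables $X,Y$, each with range $\mathbb N$. By Lemma 2.1(a), the formula
$$(X_\emptyset=0\ \wedge\ Y_{X\gets0}=0)\Rightarrow Y_\emptyset=0$$
is valid in $\mathcal T_{\rm uniq}$. Declare its two premises and the instances of C4 true, and all other atoms false. This falsifies the formula.

However, C1 holds, and C2 has no instances. Halpern's C3 holds, because whenever its premises are true its conclusion is an instance of C4. No atom $X_{Y\gets y}=x$ is true, so C5 holds. No pair of true atoms witnesses an influence in the sense of C6. Thus Halpern's systems for $\mathcal T_{\rm uniq}$ and $\mathcal T_{\rm rec}$ are incomplete if C2 is simply omitted for infinite ranges.

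Strengthening C3 alone does not repair the system for $\mathcal T_{\rm rec}$. Declare true only $X_{Y\gets0}=1$, $Y_{X\gets0}=1$, and the instances of C4. Then C1, C3\*, C5, and C6 hold, but C6\* fails. ∎

Let $\mathrm{AX}^\infty_{\rm uniq}(\mathcal S)$ have the axioms C0, C1, C2, C3\*, C4, and C5. Let $\mathrm{AX}^\infty_{\rm rec}(\mathcal S)$ have C6\* in place of C5.

**Theorem 3.2:** *For every signature $\mathcal S$, the systems $\mathrm{AX}^\infty_{\rm uniq}(\mathcal S)$ and $\mathrm{AX}^\infty_{\rm rec}(\mathcal S)$ are sound and complete for $\mathcal L_{\rm uniq}(\mathcal S)$ over $\mathcal T_{\rm uniq}(\mathcal S)$ and $\mathcal T_{\rm rec}(\mathcal S)$, respectively. In both cases, every valid formula $\varphi$ has a proof consisting of formulas over $N_\varphi$.*

**Proof:** In Appendix A. ∎

The last assertion strengthens Halpern's theorem even for finite signatures. For instance, if the variables in Example 3.1 are given large finite ranges, a proof of the displayed formula in his system must use C2, and so must list an entire range.

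The difficulty in the proof is that a consistent set of formulas describes each solution only in part. The missing values, and the equations at states that no formula describes, must be supplied without creating a second solution or destroying the first. The next lemma does this. For assignments $\sigma\subseteq\tau$, the *interval* $[\sigma,\tau]$ is the set $\{\alpha:\sigma\subseteq\alpha\subseteq\tau\}$, and $\tau$ is its *top*.

**Lemma 3.3:** *Let $N$ be any vocabulary. Let $\mathcal P$ be a partition of the set of all $N$-assignments into intervals whose tops are defined on every exhausted variable. Then there is a system with unique solutions in which, whenever $\alpha\in[\sigma,\tau]\in\mathcal P$, the solution $v$ of $\alpha$ satisfies $v^N=\tau$.*

**Proof:** Choose one spare value $\star_X$ for each variable that is not exhausted. For an $N$-assignment $\beta$, let $c(\beta)$ be the top of the interval in $\mathcal P$ that contains it. Define
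$$
F_X(v)=\begin{cases}x&\text{if }(X,x)\in c(v^N-X),\\ \star_X&\text{if there is no such }x.\end{cases}\tag{1}
$$
The second case never arises for an exhausted variable. Suppose that $v$ is a state and $v^N\in[\sigma,\tau]\in\mathcal P$. I claim:

(i) if $v(X)$ is named, then $v$ obeys $X$ iff $X\notin\operatorname{dom}\sigma$;

(ii) if $v(X)$ is spare, then $v$ obeys $X$ iff $X\notin\operatorname{dom}\tau$ and $v(X)=\star_X$.

For (i), if $X\notin\operatorname{dom}\sigma$, then $v^N-X\in[\sigma,\tau]$, so $F_X(v)=\tau(X)=v(X)$. Conversely, if $v$ obeys $X$, then $v^N-X\subseteq v^N\subseteq c(v^N-X)$. Hence $v^N-X$ and $v^N$ lie in the same interval, and $\sigma\subseteq v^N-X$. Claim (ii) follows from (1), since in that case $v^N-X=v^N$.

Now let $\alpha$ be an arbitrary assignment, with $\alpha^N\in[\sigma,\tau]\in\mathcal P$. Let $v$ agree with $\alpha$ on $\operatorname{dom}\alpha$, agree with $\tau$ on the rest of $\operatorname{dom}\tau$, and take the value $\star_X$ at every other variable $X$. Then $\alpha^N\subseteq v^N\subseteq\tau$, so $v^N\in[\sigma,\tau]$. As $\operatorname{dom}\sigma\subseteq\operatorname{dom}\alpha$, claims (i) and (ii) show that $v$ solves $\alpha$. If $\alpha$ is an $N$-assignment, then $v^N=\tau$.

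Finally, let $w$ be any solution of $\alpha$, with $w^N\in[\sigma',\tau']\in\mathcal P$. By (i), $w$ obeys no variable in $\operatorname{dom}\sigma'$, so $\alpha$ sets all these variables. Hence $\sigma'\subseteq\alpha^N\subseteq w^N\subseteq\tau'$, and therefore $[\sigma',\tau']=[\sigma,\tau]$. For $X$ free in $\alpha$, either $w(X)$ is named and equals $\tau(X)$, or, by (ii), $X\notin\operatorname{dom}\tau$ and $w(X)=\star_X$. Thus $w=v$. ∎

Partitions into intervals have been used in a related setting. Binary systems with unique solutions on finitely many variables are the unique sink orientations of Szabó and Welzl (2001). Brise and Gärtner (2011) characterize the more general nondegenerate violator spaces by partitions of a Boolean cube into intervals. What Lemma 3.3 adds is that such a partition can be realized by structural equations with one extra value per variable.

The lemma also applies to infinite sets of premises, and here there is an exact boundary.

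**Theorem 3.4:** *For every signature and vocabulary $N$, the following are equivalent.*

*(a) $N$ is almost open.*

*(b) Whenever $\Gamma\cup\{\varphi\}$ is a set of finitary $\mathcal L_{\rm uniq}$ formulas over $N$ and $\Gamma\models\varphi$, the formula $\varphi$ is provable from $\Gamma$ in $\mathrm{AX}^\infty_{\rm uniq}$.*

*(c) A set of finitary $\mathcal L_{\rm uniq}$ formulas over $N$ is satisfiable in $\mathcal T_{\rm uniq}$ whenever each of its finite subsets is.*

**Proof:** In Appendix A. ∎

When (c) fails, no sound system with finite proofs can satisfy (b). The proof shows that (c) fails even for a set of atoms about countably many binary variables. Ibeling and Icard (2019) observed a failure of compactness for acyclic models, caused by infinite descending chains of influence. That argument does not apply to $\mathcal T_{\rm uniq}$, where no well-founded order is required.

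I next return to the language of Galles and Pearl. Halpern pointed out that their completeness argument leaves $\mathcal L_{\rm GP}$, since it relies on disjunctive axioms such as C2. To stay inside $\mathcal L_{\rm GP}$, regard a conjunction as a set of atoms. Let GP be the calculus on atoms that has the axioms C4 and the following rules:

- from $W_\alpha=w$ and either of $Y_\alpha=y$ and $Y_{\alpha;W\gets w}=y$, infer the other;
- from $Y_{\alpha;W\gets w}=y$ and $W_{\alpha;Y\gets y}=w$, where $W\neq Y$, infer $Y_\alpha=y$;
- from $X_\alpha=x$ and $X_\alpha=x'$, where $x\ne x'$, infer any atom, in any context.

The last rule serves only to handle contradictory premises.

**Theorem 3.5:** *Let $N$ be open, and let $\Gamma\cup\{\varphi\}$ be any set of finitary atoms over $N$. Then $\Gamma\models\varphi$ iff $\varphi$ is derivable from $\Gamma$ in GP. This equivalence fails for every vocabulary that exhausts one variable and names a value of another.*

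**Proof:** In Appendix A. ∎

With finite ranges, an equation such as $Y_{X\gets0}=Y_{X\gets1}$ abbreviates a disjunction over values. Nested terms, which occur in mediation analysis, can be eliminated in the same way (cf. Correa, Lee, & Bareinboim, 2021). These translations are unavailable for infinite ranges, so $\mathcal L^=$ needs its own theorem.

Obtain $\mathrm{AX}^=_{\rm uniq}$ and $\mathrm{AX}^=_{\rm rec}$ from the finitary axioms of the two systems above as follows. Allow terms in place of values, except for the values enumerated in C2. Replace C1 by the axioms $x\ne x'$ for distinct values, together with the usual axioms of equality, including substitution of equals in subscripts.

**Theorem 3.6:** *For every signature, $\mathrm{AX}^=_{\rm uniq}$ and $\mathrm{AX}^=_{\rm rec}$ are sound and complete for $\mathcal L^=$ over $\mathcal T_{\rm uniq}$ and $\mathcal T_{\rm rec}$, respectively.*

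**Proof:** In Appendix A. ∎

It remains to treat $\mathcal T$, where an intervention may have many solutions or none. The language is now $\mathcal L^+$, and $\psi,\psi'$ range over events.

- **D0.** Every propositional tautology.
- **D1.** $[\alpha](X=x\Rightarrow X\ne x')$, if $x\ne x'$. (functionality)
- **D2.** $[\alpha]\bigvee_{x\in\mathcal R(X)}X=x$, if $\mathcal R(X)$ is finite. (definiteness)
- **D3\*.** $\langle\alpha\rangle(W=w\wedge\psi)\Rightarrow\langle\alpha;W\gets w\rangle\psi$. (composition)
- **D4.** $[\alpha](X=x)$, if $(X,x)\in\alpha$. (effectiveness)
- **D5\*.** $(\langle\alpha;Y\gets y\rangle\psi\wedge\langle\alpha;W\gets w\rangle\psi)\Rightarrow\langle\alpha\rangle\psi$, if $W\ne Y$ and $\psi$ is a conjunction whose conjuncts include $Y=y$, $W=w$, and a primitive event $Z=z$ for *all but at most one* of the other variables $Z$ free in $\alpha$. (reversibility)
- **D7.** $([\alpha]\psi\wedge[\alpha](\psi\Rightarrow\psi'))\Rightarrow[\alpha]\psi'$. (distribution)
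- **D8.** $[\alpha]\psi$, if $\psi$ is a tautology. (generalization)
- **D9\*.** $\langle\alpha\rangle\psi\Leftrightarrow[\alpha]\psi$, if at most one variable is free in $\alpha$. (single equations)
- **D10\*.** $\langle\alpha\rangle\psi\Leftrightarrow[\alpha]\psi$. (unique solutions)

Axioms D3\*, D9\*, and D10\* are essentially the forms used by Halpern and Peters (2022). The case of D9\* with no free variable appears in Beckers, Halpern, and Hitchcock (2023). The new axiom is D5\*. Halpern's D5 requires the values of *all* free variables to be listed. One may be left out, since its equation determines it from the others, and with infinite ranges this gives additional strength.

**Example 3.7:** Let $W$ and $Y$ be binary, and let $X$ have range $\mathbb N$. Consider the following structure, which is not a causal model. Give $X$ two additional values $a,b$ that formulas cannot mention, and declare that a state obeys $X$ iff its value of $X$ is $a$ or $b$. Let the other two equations say that $W=0$ iff $X=a$, and that $Y=0$ iff $X=b$.

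Lemma 2.1 still holds, so D3\* and Halpern's D5 are true, as are D0–D2, D4, D7, and D8. So is D9\*: when only $X$ is free, the two solutions satisfy the same events. But let $\psi$ be $W=0\wedge Y=0$. Then $\langle Y\gets0\rangle\psi$ and $\langle W\gets0\rangle\psi$ are true, while $\langle\emptyset\rangle\psi$ is false. Thus D5\* does not follow from D5 and these other axioms. ∎

Let $\mathrm{AX}^{\infty+}$ have all the D-axioms above except D10\*. Let $\mathrm{AX}^{\infty+}_{\rm uniq}$ add D10\* and C5 to it, and let $\mathrm{AX}^{\infty+}_{\rm rec}$ add D10\* and C6\* to it. Axiom C5 is included because D5\* has no instances in which infinitely many variables are free.

**Theorem 3.8:** *For every signature $\mathcal S$, the systems $\mathrm{AX}^{\infty+}$, $\mathrm{AX}^{\infty+}_{\rm uniq}$, and $\mathrm{AX}^{\infty+}_{\rm rec}$ are sound and complete for $\mathcal L^+(\mathcal S)$ over $\mathcal T(\mathcal S)$, $\mathcal T_{\rm uniq}(\mathcal S)$, and $\mathcal T_{\rm rec}(\mathcal S)$, respectively.*

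**Proof:** In Appendix A. ∎

## 4. Decision Procedures

In this section formulas are finitary, and variables, values, and contexts are written as identifiers. Halpern's reduction to the variables of a formula does not, as he notes, reduce their ranges. Theorem 3.2 allows both reductions. Let $\mathcal S[\varphi]$ retain only the endogenous variables that occur in $\varphi$. Each keeps the values that $\varphi$ mentions, together with one spare value if it has any.

**Theorem 4.1:** *A finitary formula $\varphi\in\mathcal L^+(\mathcal S)$ is satisfiable in $\mathcal T_{\rm uniq}(\mathcal S)$ iff it is satisfiable in $\mathcal T_{\rm uniq}(\mathcal S[\varphi])$. The same holds for $\mathcal T_{\rm rec}$.*

**Proof:** We may assume that $\varphi\in\mathcal L_{\rm uniq}$. The vocabulary $N_\varphi$ exhausts the same variables in both signatures, so the axioms over $N_\varphi$ are the same for both. Apply Theorem 3.2 to $\neg\varphi$. ∎

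For recursive models, a reduction to one extra value is used by Ibeling and Icard (2020). The new case is $\mathcal T_{\rm uniq}$.

Halpern proved that satisfiability in $\mathcal T_{\rm uniq}$ is NP-hard, even for $\mathcal L_{\rm GP}$, and conjectured that it is NP-complete. I consider inputs whose vocabulary is open. This condition is automatic if every range is infinite, or merely larger than the length of the input. As in Halpern's theorem, the number of variables is not fixed.

**Theorem 4.2:** *On finitary inputs with open vocabulary:*

*(a) satisfiability in $\mathcal T_{\rm uniq}$ is NP-complete for $\mathcal L^+$ and for $\mathcal L_{\rm uniq}$;*

*(b) for $\mathcal L_{\rm GP}$, satisfiability in $\mathcal T_{\rm uniq}$ is in P, and deciding whether $\varphi\models\varphi'$ is P-complete under logspace reductions.*

**Proof:** In Appendix A. ∎

Halpern's hardness proof for $\mathcal L_{\rm GP}$ uses binary variables. By part (b), giving each variable a third, unmentioned value makes that problem tractable. A passage commented out of the arXiv source of Halpern (2000) states, without proof, polynomial bounds for $\mathcal L_{\rm GP}$ when the ranges are infinite or grow doubly exponentially. Part (b) needs only one spare value per variable.

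## 5. Conclusion

Halpern's three completeness theorems extend to all signatures once composition, recursiveness, and reversibility are stated so as not to depend on naming every value. The models constructed for a single formula are simple: all but finitely many equations are constant, and the others are determined by finitely many equality tests. In particular, for finitely many real variables, the axiomatizations remain complete if the equations must be Borel measurable.

Three limits should be noted. The results do not cover requirements such as continuity or linearity of the equations. Theorem 4.2 makes no claim about inputs that exhaust a range. Finally, I have characterized compactness for $\mathcal T_{\rm uniq}$, but not for $\mathcal T$.

## Appendix A. Proofs

Three lemmas are shared by the proofs.

**Lemma A.1:** *Let $K$ be a nonempty family of finite subsets of a set $\tau$. Suppose that*

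*(a) every finite subset of $\tau$ that contains a member of $K$ is in $K$;*

*(b) if $a,b\notin\gamma$ are distinct and $\gamma\cup\{a\},\gamma\cup\{b\}\in K$, then $\gamma\in K$.*

*Then $K$ has a least member.*

**Proof:** I show that $\alpha,\beta\in K$ implies $\gamma=\alpha\cap\beta\in K$, by induction on the size of the symmetric difference of $\alpha$ and $\beta$. This is immediate if one contains the other. Otherwise choose $a\in\alpha\setminus\beta$ and $b\in\beta\setminus\alpha$. By (a), $\beta\cup\{a\}\in K$. The induction hypothesis applies to this set and $\alpha$, and gives $\gamma\cup\{a\}\in K$. Similarly $\gamma\cup\{b\}\in K$, so $\gamma\in K$ by (b). A member of $K$ of minimum size is therefore least. ∎

Fix a context. Call a set $\Delta$ of finitary atoms over $N$ *coherent* if making exactly its members true satisfies every finitary instance over $N$ of C1, C2, C3\*, C4, and C5. Note that an instance of C2 can be over $N$ only if its variable is exhausted.

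**Lemma A.2:** *If $N$ is almost open and $\Delta$ is coherent, then there is a system with unique solutions in which the true finitary atoms over $N$ are exactly those in $\Delta$. If there are finitely many variables, its equations can be taken to be*
$$
F_X(v)=\begin{cases}x&\text{if the atom }X_{v^N-X}=x\text{ is in }\Delta,\\ \star_X&\text{if there is no such }x.\end{cases}\tag{2}
$$

**Proof:** For a finite $N$-assignment $\alpha$, let $c(\alpha)$ be the set of pairs $(X,x)$ such that $X_\alpha=x$ is in $\Delta$. By C1, C4, and C2, this is an $N$-assignment that contains $\alpha$ and is defined on every exhausted variable. Adding one pair at a time and using C3\* gives
$$
c(\beta)=c(\alpha)\quad\text{whenever }\beta\text{ is finite and }\alpha\subseteq\beta\subseteq c(\alpha).\tag{3}
$$

Let $\tau$ be in the image of $c$, and put $K=c^{-1}(\tau)$. Condition (a) of Lemma A.1 follows from (3). For condition (b), suppose that $\gamma;W\gets w$ and $\gamma;Y\gets y$ are distinct members of $K$. Both are contained in $\tau$, so $W\ne Y$, and both premises of C5 are in $\Delta$. Hence $(Y,y)\in c(\gamma)$, and (3) gives $c(\gamma)=c(\gamma;Y\gets y)=\tau$.

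Thus $K$ consists of the finite members of an interval $[\sigma,\tau]$ with $\sigma$ finite. Call the intervals obtained in this way *old*. They cover all finite $N$-assignments. They are also pairwise disjoint: if $[\sigma,\tau]$ and $[\sigma',\tau']$ meet, then the finite assignment $\sigma\cup\sigma'$ lies in both, so $\tau=c(\sigma\cup\sigma')=\tau'$. If there are finitely many variables, Lemma 3.3 now completes the proof, and (1) becomes (2).

In general we must also cover the remaining infinite $N$-assignments. Let $E$ be the set of exhausted variables, and let $Q$ be the set of assignments with domain contained in $E$. Since $N$ is almost open, $Q$ is finite. For each $N$-assignment $\theta$ with domain disjoint from $E$, put
$$Q_\theta=\{\theta\cup\epsilon:\epsilon\in Q\}.$$
These finite sets partition the $N$-assignments. An old interval $[\sigma,\tau]$ meets $Q_\theta$ iff $\sigma-E\subseteq\theta\subseteq\tau$. In that case it contains $\theta\cup\epsilon$ iff $\epsilon$ lies in its *trace* $[\sigma|_E,\tau|_E]$, which does not depend on $\theta$.

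Fix $\theta$. Only finitely many old intervals meet $Q_\theta$. Let $\theta_0$ be the union of the assignments $\sigma-E$ over these intervals. Then $\theta_0$ is a finite subset of $\theta$, and each of these intervals also meets $Q_{\theta_0}$. All members of $Q_{\theta_0}$ are finite, so the traces of the old intervals meeting $Q_{\theta_0}$ partition $Q$. For each old interval $[\sigma,\tau]$ that meets $Q_{\theta_0}$ but not $Q_\theta$, add the new interval
$$[\,\theta\cup\sigma|_E,\ \theta\cup\tau|_E\,].$$
The new intervals partition the uncovered part of $Q_\theta$, and their tops are defined on $E$. Doing this for every $\theta$ gives a partition to which Lemma 3.3 applies. ∎

The third lemma deals with infinite interventions. Two assignments *differ at* $X$ if their restrictions to $\{X\}$ are different. Given $\varphi\in\mathcal L^+$, let $A$ be the finite set that contains

- the variables in the events of $\varphi$;
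- the variables at which two interventions of $\varphi$ differ, for each pair that differ at only finitely many;
- the free variables of each intervention of $\varphi$ that has only finitely many.

Let $\theta_1,\dots,\theta_m$ be the distinct assignments $\alpha-A$, for $\alpha$ occurring in $\varphi$. Call these the *tails* of $\varphi$. By the choice of $A$, distinct tails differ at infinitely many variables. Moreover, each tail leaves free either none or infinitely many of the variables outside $A$.

**Lemma A.3:** *For each $i\le m$ and each context $u$ in $\varphi$, let $G^{i,u}$ be a system on a finite set $A^{i,u}\supseteq A$ of variables free in $\theta_i$. Then there is a model $T\in\mathcal T(\mathcal S)$ with the following property. For every such $i,u$ and every $\gamma$ with $\operatorname{dom}\gamma\subseteq A$, the solutions of $\gamma\cup\theta_i$ in $T$ in context $u$ and the solutions of $\gamma$ in $G^{i,u}$ have the same restrictions to $A$.*

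*If all the $G^{i,u}$ have unique solutions, then $T\in\mathcal T_{\rm uniq}$. If they are all systems on $A$ that are recursive for one common order, then $T\in\mathcal T_{\rm rec}$.*

**Proof:** For $i<j$, choose distinct variables $X_{ij}$ outside all the given finite sets, such that $\theta_i$ and $\theta_j$ differ at $X_{ij}$. Let $D$ be the set of these variables. Give each $X_{ij}$ a constant equation. If just one of $\theta_i,\theta_j$ sets $X_{ij}$, choose the constant to differ from the value that is set.

Let $d_i$ be the assignment on $D$ that agrees with $\theta_i$ where $\theta_i$ is defined, and with the constants elsewhere. Then $d_i(X_{ij})\ne d_j(X_{ij})$, so the $d_i$ are distinct. For $X\notin D$, define in context $u$
$$
F_X(v)=\begin{cases}G^{i,u}_X(v|_{A^{i,u}})&\text{if $u$ occurs in $\varphi$, $v|_D=d_i$, and $X\in A^{i,u}$,}\\0&\text{otherwise.}\end{cases}
$$
Any intervention determines the values on $D$. Given those values, the remaining equations are constants, together with the equations of at most one $G^{i,u}$. For the intervention $\gamma\cup\theta_i$, the values on $D$ are $d_i$. This proves the first two assertions. For the third, well-order $\mathcal V$ with $D$ first, then $A$ in the common order, then the rest. ∎

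**Theorem 3.2:** *$\mathrm{AX}^\infty_{\rm uniq}$ and $\mathrm{AX}^\infty_{\rm rec}$ are sound and complete for $\mathcal L_{\rm uniq}$, with proofs over the vocabulary of the formula proved.*

**Proof:** The soundness of C0, C1, C2, and C4 is immediate, and that of C3\* follows from Lemma 2.1(a). Under the premises of C5, the solutions of $\alpha;W\gets w$ and $\alpha;Y\gets y$ both solve $\alpha;W\gets w;Y\gets y$. They are therefore the same state, which solves $\alpha$ by Lemma 2.1(b).

In a recursive model, induction along the order shows that the solutions of $\alpha$ and $\alpha;Y\gets y$ agree on all variables before $Y$. A true link from $Y$ to $Z$ thus forces $Y$ to precede $Z$, so C6\* is sound.

For completeness, take $A$ and the tails of $\varphi$ as above. Let $N$ be the restriction of $N_\varphi$ to $A$. Each $N(X)$ is finite, so $N$ is an almost open vocabulary on $A$. Call an atom *relevant* if it has the form $X_{\gamma\cup\theta_i}(u)=x$, where $X\in A$, $x\in N(X)$, $\gamma$ is an $N$-assignment, and $u$ occurs in $\varphi$. Relevant atoms are over $N_\varphi$, and they include all atoms of $\varphi$.

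Suppose that $\varphi$ has no proof in $\mathrm{AX}^\infty_{\rm uniq}$ that uses only relevant atoms. By propositional completeness, some truth assignment falsifies $\varphi$ and satisfies all axioms built from relevant atoms. Let $\Delta^{i,u}$ contain $X_\gamma=x$ exactly when the relevant atom $X_{\gamma\cup\theta_i}(u)=x$ is true. Each $\Delta^{i,u}$ is coherent. Lemma A.2 gives systems $G^{i,u}$ on $A$, and Lemma A.3 combines them into a model in $\mathcal T_{\rm uniq}(\mathcal S)$. This model agrees with the truth assignment on all relevant atoms, so it falsifies $\varphi$.

For $\mathrm{AX}^\infty_{\rm rec}$, first note that the truth assignment still satisfies C5. Indeed, given the premises of C5, the instance of C6\* with two links yields $Y_\alpha=y$ or $W_\alpha=w$. In the latter case C3\* yields $Y_\alpha=y$. So the same construction applies.

Draw an arrow from $Y$ to $Z$ whenever some link from $Y$ to $Z$ built from relevant atoms is true. By C6\* there is no cycle, so $A$ has a linear order in which all arrows point forward. If $Z$ precedes $Y$, then for all $i,u$, all named $y,z$, and all $N$-assignments $\gamma$ that leave $Y$ and $Z$ free,
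$$(Z_{\gamma;Y\gets y}=z)\in\Delta^{i,u}\quad\text{iff}\quad(Z_\gamma=z)\in\Delta^{i,u}.$$
By (2), $G^{i,u}_Z$ does not depend on $Y$. Since $A$ is finite, all the systems are recursive for this order. Lemma A.3 then gives a countermodel in $\mathcal T_{\rm rec}(\mathcal S)$. ∎

**Theorem 3.4:** *For finitary formulas over $N$, the following are equivalent: (a) $N$ is almost open; (b) completeness holds for arbitrary sets of premises; (c) compactness holds.*

**Proof:** Assume (a), and suppose that $\varphi$ is not provable from $\Gamma$. Then some truth assignment satisfies $\Gamma$, $\neg\varphi$, and all the axioms. In each context, the true finitary atoms over $N$ form a coherent set. Applying Lemma A.2 in each context gives a model of $\Gamma\cup\{\neg\varphi\}$. This proves (b).

If (b) holds, an unsatisfiable set proves a contradiction. By soundness, the finite subset used in the proof is unsatisfiable. This proves (c).

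Now suppose that (a) fails, and fix a context. If an exhausted variable $X$ has infinite range, then $\{X_\emptyset\ne x:x\in\mathcal R(X)\}$ violates (c). Otherwise there are distinct exhausted variables $X_0,X_1,\dots$. Let $\rho_n$ set $X_0,\dots,X_{n-1}$ and $X_{n+1}$ to $0$. Let $\Gamma$ consist of the following atoms:

(i) $[\emptyset](X_0=1)$;

(ii) $[\rho_n](X_n=0)$, for $n\ge0$;

(iii) $[\rho_n;X_n\gets x](X_j=0)$, for $n\geq 0$, $x\ne0$, and $j\ge n+2$.

*The set $\Gamma$ is unsatisfiable.* Suppose that it holds in a system with unique solutions. Let $\zeta$ set every $X_j$ to $0$, and let $w$ be its solution. Fix $n$, let $w'$ solve $\zeta-X_n$, and put $x=w'(X_n)$.

Suppose that $x\ne0$, and let $v$ solve $\rho_n;X_n\gets x$. By (iii) and Lemma 2.1(a), both $v$ and $w'$ solve $(\zeta-X_n);X_n\gets x$, so $v=w'$. By Lemma 2.1(b), this state solves
$$(\rho_n;X_n\gets x)\cap(\zeta-X_n)=\rho_n,$$
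contrary to (ii). Hence $x=0$, so $w'$ solves $\zeta$, and $w'=w$. It follows that $w$ obeys every $X_n$, as well as all the other variables. Thus $w$ solves $\emptyset$, contrary to (i).

*Every finite subset of $\Gamma$ is satisfiable.* Fix $k$. Define systems $M_n$ on $X_n,\dots,X_k$ by downward induction on $n$. The system $M_k$ is $X_k=1$. For $n<k$, let $H_{n+1}$ be the recursive system on $X_{n+1},\dots,X_k$ in which $X_{n+1}=1$, and each later variable is $1$ if $X_{n+1}=1$ and $0$ otherwise. In $M_n$:

- $X_n$ is $1$ if $X_{n+1}=\dots=X_k=1$, and is $0$ otherwise;
- the later variables follow $M_{n+1}$ if $X_n=0$, and follow $H_{n+1}$ otherwise.

I claim that $M_n$ has unique solutions and that the all-ones state solves $\emptyset$. This is clear for $M_k$ and for each $H_{n+1}$. Assume it for $M_{n+1}$, and consider an intervention $\alpha$ in $M_n$. There are three cases.

- If $\alpha$ sets $X_n$, it selects one of two systems with unique solutions.
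- If $\alpha$ leaves $X_n$ free and assigns only ones, both systems give all later variables the value $1$, by Lemma 2.1(a). So the all-ones state is the only solution.
- If $\alpha$ leaves $X_n$ free and assigns some value other than $1$, then $X_n$ must be $0$, and $M_{n+1}$ supplies exactly one solution.

This proves the claim.

Extend $M_0$ by giving all other variables the constant equation $0$. The resulting system satisfies (i). For $n<k$, setting $X_0,\dots,X_{n-1}$ to $0$ leaves the equations of $M_n$ in force. Their definition gives (ii) and (iii) for this $n$. Since $k$ is arbitrary, (c) fails. ∎

**Theorem 3.5:** *GP is sound and complete for finitary atoms over an open vocabulary. It is incomplete if the vocabulary exhausts one variable and names a value of another.*

**Proof:** Soundness follows from that of C1, C3\*, C4, and C5. Suppose that $N$ is open and that $\varphi$ is not derivable from $\Gamma$. In each context, consider the derivable finitary atoms over $N$. They satisfy C3\*, C4, and C5 by the definition of GP. They satisfy C1, since otherwise the third rule would derive $\varphi$. No instance of C2 is over $N$. Lemma A.2 therefore gives a model of $\Gamma$ that falsifies $\varphi$.

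Now suppose that $X$ is exhausted and $y\in N(Y)$, where $Y\ne X$. By Lemma 2.1(a),
$$\{Y_{X\gets x}=y:x\in\mathcal R(X)\}\models Y_\emptyset=y.$$
A derivation in GP would remain a derivation after a new value $*$ is added to $\mathcal R(X)$. In the larger signature, take the recursive model in which $X=*$, the variable $Y$ equals $y$ iff $X\ne *$, and all other equations are constant. It satisfies the premises but not the conclusion. By soundness, no derivation exists. ∎

**Theorem 3.6:** *$\mathrm{AX}^=_{\rm uniq}$ and $\mathrm{AX}^=_{\rm rec}$ are sound and complete for $\mathcal L^=$.*

**Proof:** Soundness follows from Theorem 3.2 by replacing the substituted terms by their values.

For completeness, let $C$ be a maximal consistent set containing $\varphi$, and write $s\approx t$ if $(s=t)\in C$. Let $A$ be the finite set of sorts of subterms of $\varphi$. Give each subterm $t$ of sort $X$ a value $h(t)\in\mathcal R(X)$ so that, within each sort,

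- $h(s)=h(t)$ iff $s\approx t$;
- $h(t)=x$ whenever $t\approx x$ for a value $x$.

This is possible because distinct values are inequivalent, C2 makes each term of finite range equivalent to a value, and an infinite range has unused values for the finitely many remaining classes.

Let $N(X)$ be the set of values given to subterms of sort $X$. For subterms $t,t_1,\dots,t_k$ of the appropriate sorts, put the atom
$$X_{Y_1\gets h(t_1);\ldots;Y_k\gets h(t_k)}=h(t)$$
in $\Delta^u$ iff $X_{Y_1\gets t_1;\ldots;Y_k\gets t_k}(u)\approx t$. By the equality axioms, this does not depend on the choice of representatives, and $\Delta^u$ satisfies C1. If $X$ is exhausted, its range is finite and each of its values is equivalent to a subterm, so $\Delta^u$ satisfies C2. It satisfies C3\*, C4, and C5 because their versions for terms are in $C$. In the recursive case, C5 is derived as in the proof of Theorem 3.2.

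Apply Lemma A.2 on $A$ in each context, and give the other variables constant equations. By induction, each subterm $t$ evaluates to $h(t)$. The inductive step uses the atom that $t\approx t$ puts in $\Delta^u$. Hence $\varphi$ is true in this model. In the recursive case, C6\* makes the arrows in the proof of Theorem 3.2 acyclic, and the argument there shows that the model is recursive. ∎

**Theorem 3.8:** *$\mathrm{AX}^{\infty+}$, $\mathrm{AX}^{\infty+}_{\rm uniq}$, and $\mathrm{AX}^{\infty+}_{\rm rec}$ are sound and complete for $\mathcal L^+$.*

**Proof:** Axiom D3\* is sound by Lemma 2.1(a). Axiom D9\* is sound because an assignment with at most one free variable has exactly one solution. For D5\*, let $v$ and $v'$ witness the two premises. They agree everywhere except possibly at one variable $X\notin\{W,Y\}$ that is free in $\alpha$. Both obey $X$, and $F_X$ ignores the value of $X$, so $v=v'$. Lemma 2.1(b) gives the conclusion. The other axioms are immediate or were treated above.

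I prove completeness of $\mathrm{AX}^{\infty+}$ first. Let $C$ be a maximal consistent set containing $\varphi$, and take $A$ and the tails of $\varphi$ as before. For $X\in A$, let $N(X)=\mathcal R(X)$ if this range is finite, and let $N(X)=N_\varphi(X)$ otherwise. Each $N(X)$ is finite, and each variable in $A$ has either no spare values or infinitely many.

A *profile* is an $N$-assignment that is defined on every variable in $A$ of finite range. The profile of a state $v$ is $(v|_A)^N$. The states with profile $\tau$ are described by the event
$$\hat\tau\ =\ \bigwedge_{(X,x)\in\tau}X=x\ \ \wedge\bigwedge_{X\in A\setminus\operatorname{dom}\tau,\ x\in N(X)}X\ne x.$$
An event $\psi$ over $N$ has the same truth value at all these states. Write $\tau\models\psi$ if it is true there. The equivalence of $\psi$ with $\bigvee_{\tau\models\psi}\hat\tau$ is a tautological consequence of finitely many of the events boxed in D1 and D2. By D7 and D8, diamonds distribute over finite disjunctions and respect boxed equivalences. Hence
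$$
\langle\alpha\rangle_u\psi\in C\quad\text{iff}\quad\langle\alpha\rangle_u\hat\tau\in C\text{ for some profile }\tau\models\psi.\tag{4}
$$

Fix a tail $\theta_i$ and a context $u$ in $\varphi$. Let $K(\tau)$ be the set of $N$-assignments $\gamma$ such that $\langle\gamma\cup\theta_i\rangle_u\hat\tau\in C$. By D4 and (4), its members are subsets of $\tau$. By D3\*, it is closed upward among the subsets of $\tau$.

List as $(\sigma_1,\tau_1),\dots,(\sigma_r,\tau_r)$ all pairs such that $\tau_j$ is a profile and $\sigma_j$ is a minimal member of $K(\tau_j)$. Then $\gamma\in K(\tau)$ iff there is a $j$ with $\tau_j=\tau$ and $\gamma\in[\sigma_j,\tau_j]$. Choose states $w_1,\dots,w_r$ on $A$ such that $w_j$ has profile $\tau_j$ and no two of them give a variable the same spare value.

I construct a system $G=G^{i,u}$, as in Lemma A.3, such that for every $N$-assignment $\gamma$,
$$
\{v|_A: v\text{ solves }\gamma\text{ in }G\}=\{w_j:\gamma\in[\sigma_j,\tau_j]\}.\tag{5}
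$$
This suffices. By (4) and (5), the model given by Lemma A.3 satisfies $\langle\gamma\cup\theta_i\rangle_u\psi$, for $\psi$ over $N$, iff that formula is in $C$. By duality the same holds for boxes, so the model satisfies $\varphi$.

*Case 1: $\theta_i$ leaves infinitely many variables outside $A$ free.* Choose distinct such variables $B_1,B_1',\dots,B_r,B_r',P,P'$. The system $G$ is on these variables together with $A$. A state *selects* $j$ if $B_j$ is the only one of $B_1,\dots,B_r$ with value $1$. It is *good* if it selects some $j$ and agrees with $w_j$ on $A$. Writing $\chi$ for the $0$–$1$ indicator of a condition, take the equations
$$B_j=\chi(B_j'=1),\qquad B_j'=\chi(B_j=1),$$
$$P=\chi(P'=1),\qquad P'=\chi(P\ne1\text{ and the state is not good}).$$
For $X\in A$, if $v$ selects $j$, let $G_X(v)$ be $w_j(X)$ when $X\notin\operatorname{dom}\sigma_j$, and a fixed different value when $X\in\operatorname{dom}\sigma_j$. If $v$ selects nothing, let $G_X(v)=0$.

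A state that is not good cannot obey both $P$ and $P'$. So a solution of $\gamma$ selects some $j$ and agrees with $w_j$ on $A$. This gives $\gamma\subseteq\tau_j$. The solution obeys no variable in $\operatorname{dom}\sigma_j$, which gives $\sigma_j\subseteq\gamma$. Conversely, extend $w_j$ by giving $B_j$ and $B_j'$ the value $1$, and the other added variables the value $0$. This state solves every $\gamma\in[\sigma_j,\tau_j]$. Thus (5) holds.

*Case 2: $\theta_i$ sets every variable outside $A$.* Now $G$ must be a system on $A$ itself. I first establish the following.

(†) An $N$-assignment $\beta$ that leaves at most one variable of $A$ free lies in $[\sigma_j,\tau_j]$ for exactly one $j$.

By D8, D9\*, and (4), $\beta\in K(\tau)$ for some $\tau$. By D9\* again, $[\beta\cup\theta_i]_u\hat\tau\in C$, so this $\tau$ is unique. Since $\beta\subseteq\tau$, the event $\hat\tau$ specifies a value for all but at most one variable of $A$. Hence D5\*, with $\psi=\hat\tau$, shows that $K(\tau)$ satisfies condition (b) of Lemma A.1. So $K(\tau)$ has just one minimal member, which proves (†).

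It follows that the $w_j$ are pairwise distinct. Indeed, if $w_j=w_{j'}$ with $j\neq j'$, then this state has no spare value, and so it lies in both intervals, contrary to (†).

Order $A$ linearly. For each $X\in A$ with infinite range, choose distinct spare values $a_X,b_X$ used by none of the $w_j$. Define $G_X(v)$ by the first applicable rule.

1. If $v-X\subseteq w_j$ and $X\notin\operatorname{dom}\sigma_j$ for some $j$, then $G_X(v)=w_j(X)$.
2. If $\mathcal R(X)$ is finite, then $G_X(v)=1$ if $(v-X);X\gets0$ is one of the $w_j$, and $G_X(v)=0$ otherwise.
3. Let $Y$ be the first variable other than $X$ that has a spare value in $v$. Put $G_X(v)=a_X$ if $X<Y$ and $v(Y)=a_Y$, or if $Y<X$ and $v(Y)\ne a_Y$. Otherwise put $G_X(v)=b_X$.

These rules depend only on $v-X$, and they are well defined. If all values in $v-X$ are named, the condition in rule 1 says that $v-X\in[\sigma_j,\tau_j]$, and by (†) this holds for exactly one $j$. If $v-X$ has a spare value, it is contained in at most one $w_j$, and the variable $Y$ of rule 3 exists.

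I claim that $w_j$ obeys $X$ iff $X\notin\operatorname{dom}\sigma_j$. If $X\notin\operatorname{dom}\sigma_j$, this follows from rule 1. So suppose that $X\in\operatorname{dom}\sigma_j$.

- If rule 1 applies, it does so with an index $j'\ne j$. The distinct states $w_j$ and $w_{j'}$ agree off $X$, so $G_X(w_j)\ne w_j(X)$.
- If rule 2 applies, then $w_j$ is the only chosen state containing $w_j-X$. So $G_X(w_j)$ is $1$ if $w_j(X)=0$, and is $0$ otherwise.
- If rule 3 applies, then $G_X(w_j)$ is $a_X$ or $b_X$, neither of which is $w_j(X)$.

This proves the claim. Consequently $w_j$ solves an $N$-assignment $\gamma$ iff $\gamma\in[\sigma_j,\tau_j]$.

To obtain (5), it remains to show that no state $v\notin\{w_1,\dots,w_r\}$ solves an $N$-assignment $\gamma$. Suppose that one does, and let $S$ be the set of variables with spare values in $v$. Then $S\ne\emptyset$, since otherwise (†) would make $v$ one of the $w_j$. Each $X\in S$ has infinite range and is free in $\gamma$, so $v$ obeys it. Rule 1 cannot define $G_X(v)$, for then $v$ would be one of the $w_j$. Hence rule 3 does, and in particular $|S|\ge2$. Let $X<Y$ be the first two members of $S$. Since $v$ obeys both,
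$$v(X)=a_X\quad\text{iff}\quad v(Y)=a_Y\quad\text{iff}\quad v(X)\ne a_X,$$
a contradiction. This proves (5), and with it the completeness of $\mathrm{AX}^{\infty+}$.

Finally, D7, D8, and D10\* prove that boxes commute with all Boolean connectives. In the other two systems, every formula is therefore provably equivalent to one in $\mathcal L_{\rm uniq}$. Axioms C1, C2, and C4 follow from D1, D2, and D4. The two halves of C3\* follow from D3\*, taking $\psi$ to be $Y=y$ and $Y\ne y$. Completeness now follows from Theorem 3.2. ∎

**Theorem 4.2:** *On finitary inputs with open vocabulary, (a) satisfiability in $\mathcal T_{\rm uniq}$ is NP-complete; (b) for $\mathcal L_{\rm GP}$, satisfiability is in P and entailment is P-complete.*

**Proof:** Let $N$ be the vocabulary of the whole input. Two intervals $[\sigma,\tau]$ and $[\sigma',\tau']$ meet iff $\sigma\cup\sigma'\subseteq\tau\cap\tau'$, which can be checked in polynomial time. A family of pairwise disjoint intervals of $N$-assignments extends to a partition by adding singletons. Since $N$ is open, Lemma 3.3 applies to this partition.

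(a) For each intervention $\alpha$ and context $u$ in the formula, guess an interval $[\sigma,\tau]$ of $N$-assignments that contains $\alpha$. Check that any two intervals for the same context are equal or disjoint. Then evaluate the formula, taking $X=x$ to hold at the solution of $\alpha$ iff $(X,x)\in\tau$. If the formula comes out true, Lemma 3.3 gives a model of it.

Conversely, given a model, let $v$ be the solution of $\alpha$ in context $u$. Take $\tau=v^N$, and let $\sigma$ be the restriction of $v$ to the variables that it does not obey. Then $\sigma\subseteq\alpha\subseteq\tau$, and $v$ solves every member of $[\sigma,\tau]$. Two such intervals for $u$ that meet therefore come from the same state, and are equal. So some guess succeeds, and the problem is in NP.

For hardness, use Halpern's translation of a propositional letter $p_i$ into $[\emptyset](X_i=1)$. It mentions only one value of each variable.

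(b) For each conjunct $X_\alpha(u)=x$ of $\varphi$, start with the interval $[\alpha,\alpha\cup\{(X,x)\}]$ in context $u$. While two intervals $[\sigma,\tau]$ and $[\sigma',\tau']$ for the same context meet, replace them by
$$[\,\sigma\cap\sigma',\ \tau\cup\tau'\,].$$
If at any stage a top gives two values to one variable, report that $\varphi$ is unsatisfiable. Each step reduces the number of intervals, so the procedure takes polynomial time.

The invariant is that, in every model of $\varphi$, the solution of $\sigma$ contains $\tau$. It holds initially. If two intervals meet, the two associated solutions solve a common assignment by Lemma 2.1(a), and so are equal. This state contains $\tau\cup\tau'$, and it solves $\sigma\cap\sigma'$ by Lemma 2.1(b). Thus the invariant is preserved, and a report of unsatisfiability is correct. In that case $\varphi$ entails every formula.

Otherwise the final intervals in each context are disjoint. Each initial interval is contained in a final one, so Lemma 3.3 gives a model of $\varphi$. In this model, an atom $Y_\beta(u)=y$ over $N$ holds iff $(Y,y)\in\beta$, or $\beta$ lies in a final interval for $u$ whose top contains $(Y,y)$. In either case the atom holds in every model of $\varphi$, by C4 or by the invariant. Testing this condition for each conjunct of $\varphi'$ therefore decides entailment.

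For hardness, reduce from the problem of evaluating a monotone circuit, which is P-complete under logspace reductions (Goldschlager, 1977). Use a variable $X_g$ for each gate, and let $\varphi$ be the conjunction of

- $[\emptyset](X_g=1)$, for each true input $g$;
- $[\alpha_g](X_g=1)$, for each AND gate $g$, where $\alpha_g$ sets all the inputs of $g$ to $1$;
- $[X_h\gets1](X_g=1)$, for each OR gate $g$ and each input $h$ of $g$.

Only the value $1$ is mentioned. By Lemma 2.1(a) and induction on the circuit, $\varphi\models[\emptyset](X_g=1)$ for every true gate $g$. The circuit itself is a recursive model of $\varphi$, so this entailment fails for every false gate. ∎

## References

Barbero, F., & Sandu, G. (2017). Team semantics for interventionist counterfactuals and causal dependence. arXiv:1712.08661.

Beckers, S., Halpern, J. Y., & Hitchcock, C. (2023). Causal models with constraints. arXiv:2301.06845.

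Bongers, S., Forré, P., Peters, J., & Mooij, J. M. (2021). Foundations of structural causal models with cycles and latent variables. *Annals of Statistics*, 49(5), 2885–2915.

Brise, Y., & Gärtner, B. (2011). Clarkson's algorithm for violator spaces. *Computational Geometry*, 44(2), 70–81. arXiv:0906.4706.

Correa, J. D., Lee, S., & Bareinboim, E. (2021). Nested counterfactual identification from arbitrary surrogate experiments. In *Advances in Neural Information Processing Systems 34*. arXiv:2107.03190.

Galles, D., & Pearl, J. (1997). Axioms of causal relevance. *Artificial Intelligence*, 97(1–2), 9–43.

Galles, D., & Pearl, J. (1998). An axiomatic characterization of causal counterfactuals. *Foundations of Science*, 3(1), 151–182.

Goldschlager, L. M. (1977). The monotone and planar circuit value problems are log space complete for P. *SIGACT News*, 9(2), 25–29.

Halpern, J. Y. (2000). Axiomatizing causal reasoning. *Journal of Artificial Intelligence Research*, 12, 317–337. arXiv:cs/0005030.

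Halpern, J. Y. (2013). From causal models to counterfactual structures. *Review of Symbolic Logic*, 6(2), 305–322. arXiv:1106.2647.

Halpern, J. Y., & Peters, S. (2022). Reasoning about causal models with infinitely many variables. In *Proc. 36th AAAI Conference on Artificial Intelligence*, pp. 5668–5675. arXiv:2112.11362.

Ibeling, D., & Icard, T. (2019). On open-universe causal reasoning. In *Proc. 35th Conference on Uncertainty in Artificial Intelligence*. arXiv:1907.02170.

Ibeling, D., & Icard, T. (2020). Probabilistic reasoning across the causal hierarchy. In *Proc. 34th AAAI Conference on Artificial Intelligence*. arXiv:2001.02889.

Kraus, S., Lehmann, D., & Magidor, M. (1990). Nonmonotonic reasoning, preferential models and cumulative logics. *Artificial Intelligence*, 44, 167–207.

Pearl, J. (2009). *Causality* (2nd edition). Cambridge University Press.

Szabó, T., & Welzl, E. (2001). Unique sink orientations of cubes. In *Proc. 42nd IEEE Symposium on Foundations of Computer Science*, pp. 547–555.
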